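\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{claim}{Claim}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\bY}{\mathbf Y}
\newcommand{\tth}{\tilde\theta}
\newcommand{\as}{\stackrel{a.s.}{\longrightarrow}}

\begin{document}
\title{\textbf{Convergence of Pseudo-Bayes Factors: Counterexamples and a Short Proof of a Corrected Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pseudo-Bayes factor compares models through their leave-one-out predictive densities. The main theorem of Chatterjee and Bhattacharya (2020) asserts that its almost sure exponential rate is given by the minimal Kullback-Leibler divergence rate, even for dependent data and misspecified models. That theorem cannot be proved at its stated strength, because it is false. It fails for a coin with two candidate biases. It also fails for a smooth model with a compact parameter space, a unique minimizer and uniformly convergent normalized log-likelihoods.

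We give a short, self-contained proof of the same conclusion under two further conditions, and show that neither can be dropped. The first makes the uniform convergence on the sieve precise, and already yields the asserted upper bound against a fully specified true model. The second is a one-sided equicontinuity condition. The proof quotes no posterior convergence theorem and uses no topology on the parameter space. For log-concave models with a unique minimizer in the support of the prior, we obtain the conclusion without assuming either condition.
\end{abstract}

\section{Introduction}

The standard Bayesian device for comparing models $\M_1$ and $\M_2$ on data $\bY_n=\{y_1,\ldots,y_n\}$ is the ratio of their marginal likelihoods, the Bayes factor. Geisser and Eddy \cite{GE} proposed scoring a model instead by how well it predicts each $y_i$ from the remaining data $\bY_{n,-i}$. This leads to the pseudo-Bayes factor (PBF)
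\begin{equation}\label{eq:pbf}
PBF^{(n)}(\M_1,\M_2)=\prod_{i=1}^n\frac{\pi(y_i|\bY_{n,-i},\M_1)}{\pi(y_i|\bY_{n,-i},\M_2)}.
\end{equation}

For independent data, large sample approximations to such scores were developed by Gelfand and Dey \cite{GD} and Watanabe \cite{Wat}. More recently, Nguyen et al.\ \cite{NGWN} have found almost sure limits of related information criteria. Choi, Spencer and Dey \cite{CSD} have proved consistency of leave-one-out selection for bounded scores, a class that excludes the logarithmic score. Posterior consistency in probability, uniformly over the deleted observation, appears in \cite{UI}.

The closest work to ours is that of Chatterjee and Bhattacharya \cite{CB}, who allow dependence and misspecification. Their Theorem 1 asserts, under the conditions of Shalizi \cite{Sh}, that $n^{-1}\log PBF^{(n)}$ of a model against the truth converges almost surely to minus the minimal Kullback-Leibler (KL) divergence rate. Their argument uses Shalizi's posterior convergence theorem to find the limit of the $i$-th predictive density for each fixed $i$, and then averages the logarithms over $i\le n$. But the terms form a triangular array, so their separate limits do not determine the limit of the average. The argument also takes for granted that the near-minimizers of the divergence rate shrink to a point. Separately, Mildner \cite{Mil} has given counterexamples to some results of \cite{Sh}.

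In this article we show that the theorem of \cite{CB} is false as stated. Our positive result therefore falls short of their statement: it has the same conclusion, but two further hypotheses, (U) and (E) below. In return it dispenses with Shalizi's sixth and seventh conditions, with the metric on the parameter space, and with boundedness of the densities. The proof rests on one lemma, which controls all the leave-one-out posteriors at once by splitting the likelihood at the time the parameter enters the sieve. The upper bound is then H\"older's inequality, and the lower bound follows by restricting an integral.

Sections \ref{sec:setup} and \ref{sec:conditions} contain the notation and the hypotheses. The counterexamples are in Section \ref{sec:counter}, and the corrected theorem is proved in Section \ref{sec:forward}. Section \ref{sec:inverse} carries the argument over to inverse regression. Section \ref{sec:illus} treats $iid$ data and log-concave models, and Section \ref{sec:summary} concludes.

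\section{Preliminaries and setup for forward regression}\label{sec:setup}

A model $\M$ consists of a prior probability $\pi$ on a measurable space $\Theta$ and jointly measurable conditional densities
\[
f_i(\theta)=f(y_i|\theta,x_i,y_1,\ldots,y_{i-1},\M),\qquad i\ge1.
\]
The covariates $x_i$ are fixed, or else all densities are conditional on the entire covariate sequence. The data come from the parameter $\theta_0$ of a model $\M_0$, and $p_i$ denotes the corresponding conditional density of $y_i$. Expectations and almost sure statements refer to this law.

For $i\ge0$ put
\[
r_j(\theta)=\frac{f_j(\theta)}{p_j},\qquad
R_{n,i}=\prod_{1\le j\le n,\ j\ne i}r_j,\qquad
Z_{n,i}=\int R_{n,i}\,d\pi,\qquad
d\pi_{n,i}=\frac{R_{n,i}}{Z_{n,i}}\,d\pi .
\]
Thus $R_n=R_{n,0}$ is the likelihood ratio and $\pi_{n,0}$ is the full posterior. For $1\le i\le n$, $\pi_{n,i}$ is the leave-one-out posterior as defined in \cite{CB}, obtained by omitting the $i$-th likelihood factor. Each $r_j(\theta)$ has conditional mean at most one given the past, so
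\begin{equation}\label{eq:mean}
E\,R_{n,i}(\theta)\le1\qquad\text{for all }n,\ i,\ \theta .
\end{equation}

The $i$-th predictive density in \eqref{eq:pbf} is $p_ic_{n,i}$, where
\[
c_{n,i}=\int r_i\,d\pi_{n,i}=\frac{Z_{n,0}}{Z_{n,i}}.
\]
Writing $\Lambda_n=\Lambda_n(\M)=n^{-1}\sum_{i=1}^n\log c_{n,i}$, we have for the forward pseudo-Bayes factor (FPBF)
\begin{equation}\label{eq:diff}
\frac1n\log FPBF^{(n)}(\M_1,\M_2)=\Lambda_n(\M_1)-\Lambda_n(\M_2).
\end{equation}
We call $\M_0$ \emph{fully specified} if its parameter space is $\Theta_0=\{\theta_0\}$. In that case $\Lambda_n(\M_0)=0$.

Finally, if $r_i>0$ $\pi$-almost everywhere, the definitions give
\begin{equation}\label{eq:harm}
\frac{\pi_{n,i}(A)}{c_{n,i}}=\int_A\frac{d\pi_{n,0}}{r_i}.
\end{equation}
For $A=\Theta$ this is the familiar harmonic mean formula; see \cite{GD}.

\section{A brief account of Shalizi's conditions and two additions}\label{sec:conditions}

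Shalizi's conditions (S1)--(S7) are listed in Appendix \ref{app}. Apart from measurability of the KL-divergence rate $h:\Theta\to[0,\infty]$, which we assume throughout, we use the following two as they stand.
\begin{itemize}
\item[(S3)] For each $\theta$, $n^{-1}\log R_n(\theta)\as-h(\theta)$.
\item[(S5)(1)] The sieve sets $\G_n$ satisfy $\pi(\G_n^c)\le\zeta e^{-\gamma n}$ for some $\zeta>0$ and $\gamma>2h(\Theta)$.
\end{itemize}
Here $h(A)$ is the $\pi$-essential infimum of $h$ on $A$. We also write $I=\{h=\infty\}$ and $N_\epsilon=\{h\le h(\Theta)+\epsilon\}$. The statement under discussion is the following.

\begin{claim}[Theorem 1 of \cite{CB}]
Let (S1)--(S7) hold and let $h$ attain its infimum at some $\tth\ne\theta_0$. Let $\Theta$ and $\Theta_0$ be complete separable metric spaces, and let each conditional density of $\M$ and $\M_0$ be bounded and continuous in the parameter. Then
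\begin{equation}\label{eq:claim}
\frac1n\log FPBF^{(n)}(\M,\M_0)\as-h(\tth).
\end{equation}
\end{claim}

Condition (S5)(2) asks for the convergence in (S3) to be uniform on $\G_n\setminus I$. As Mildner \cite[Appendix B]{Mil} points out, this gives no control on $I$, and it can be read in two ways. The weak reading, which is the one verified in \cite{CB}, asks for uniform convergence on each fixed sieve set. In the strong reading the set grows with the sample size. Our first addition adopts the strong reading and excludes $I$.
\begin{itemize}
\item[(U)] $\pi(I)=0$, and $\Delta_n=\sup_{\theta\in\G_n\setminus I}|\log R_n(\theta)+nh(\theta)|$ is $o(n)$ almost surely.
\end{itemize}
The second says that, on average over $i$, no near-minimizer of $h$ predicts $y_i$ much worse than $\tth$ does.
\begin{itemize}
\item[(E)] $h(\tth)=h(\Theta)$, and almost surely
\[
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\sum_{i=1}^n\ \sup_{\theta\in N_\epsilon}\log\frac{f_i(\tth)}{f_i(\theta)}=0 .
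\]
\end{itemize}

\section{Failure of PBF convergence under the original conditions}\label{sec:counter}

\begin{theorem}\label{th:false}
The Claim is false under either reading of (S5)(2). It remains false if only one of (U) and (E) is added to its hypotheses.
\end{theorem}

The three examples below prove this. In each, $\M_0$ is fully specified, so the left side of \eqref{eq:claim} is $\Lambda_n$. The space $\Theta$ is complete and separable, and the densities are continuous in $\theta$ and bounded by one.

In the first two examples $h$ is bounded and (S3) holds uniformly on $\Theta$. Hence (U) and (S4)--(S7) hold with $\G_n=\Theta$; note that (S6) and (S7) are trivial for a constant sieve.

\subsection{Two minimizers}\label{ex:coin}

We use a posterior that oscillates in the manner discovered by Berk \cite{Berk}. Let the $y_i$ be tosses of a fair coin. Let $\M$ be the Bernoulli model with the uniform prior on $\Theta=\{1/3,2/3\}$. Both parameters have $h=\frac12\log\frac98$.

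Whenever heads and tails are equally numerous, the posterior is uniform. For every $i$ the two values of $r_i$ are $2/3$ and $4/3$, so \eqref{eq:harm} gives
\[
\frac1{c_{n,i}}=\frac12\left(\frac32+\frac34\right)=\frac98 .
\]
Simple random walk is recurrent. Hence, almost surely, $\Lambda_n=-\log\frac98=-2h(\tth)$ for infinitely many $n$, and \eqref{eq:claim} fails.

\subsection{A unique minimizer}\label{ex:osc}

Let the $y_i$ be independent and uniform on $[0,1]$. Under $\theta$, let them be independent, with $y_i$ having density $q_i(\theta)$ on $[0,1]$ and $1-q_i(\theta)$ on $(1,2]$. Then $r_i(\theta)=q_i(\theta)$ almost surely, so the likelihood ratios are non-random.

Take the uniform prior on $\Theta=[0,1]$, the covariates $x_{2j-1}=j^2$ and $x_{2j}=-j^2$, and
\[
q_i(\theta)=\exp\{-2-\theta-\sin(x_i\theta)\}.
\]
The sines cancel in pairs, so $|\log R_n(\theta)+n(2+\theta)|\le1$. Thus $h(\theta)=2+\theta$, with unique minimizer $\tth=0$.

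For even $n$ the posterior density is $ne^{-n\theta}/(1-e^{-n})$. Its characteristic function at $t\ne0$ has modulus at most $n(1+e^{-n})/\{|t|(1-e^{-n})\}\le2n/|t|$. Since $e^u\ge1+u+u^2/3$ on $[-1,1]$, formula \eqref{eq:harm} gives
\[
\frac1{c_{n,i}}\ge e^2\int\left\{\frac76+\sin(x_i\theta)-\frac16\cos(2x_i\theta)\right\}d\pi_{n,0}
\ge e^2\left(\frac76-\frac{3n}{|x_i|}\right).
\]
For $i\ge n^{2/3}$ we have $3n/|x_i|\le12n^{-1/3}$, and for the other $i$ we have $c_{n,i}\le1$. Therefore
\[
\limsup_{n\to\infty,\ n\text{ even}}\Lambda_n\le-2-\log\frac76<-2.15,
\qquad\text{whereas}\quad -h(\tth)=-2 .
\]

The ranking of models is affected too. The one-point model $q_i\equiv e^{-2.1}$ is further from the truth than $\M$, yet along even $n$ the PBF prefers it by an exponentially growing factor. This contradicts Theorem 2 of \cite{CB}.

\subsection{Posterior mass escaping to infinity}\label{ex:escape}

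Keep the data and the form of the densities from Section \ref{ex:osc}. Give the discrete space $\Theta=\{0,1,2,\ldots\}$ the prior $\pi(k)\propto e^{-k}$. Put $q_i(0)=e^{-1}$. For $k\ge1$ put $q_i(k)=1$ if $i\le k$, and $q_i(k)=e^{-2}$ if $i>k$.

Then $h(0)=1$ and $h(k)=2$ for $k\ge1$. Condition (E) holds, since $N_\epsilon=\{0\}$ for $\epsilon<1$. Moreover,
\[
\pi(0)R_n(0)=\pi(0)e^{-n},\qquad \pi(k)R_n(k)=\pi(0)e^{-n}e^{-|n-k|}\quad(k\ge1).
\]
The finite sets $\G_n=\{0,\ldots,3n\}$ satisfy (S7), and they satisfy (S5) in the weak reading with $\gamma=3$. They satisfy (S6) because $e^t\int_{\G_n}R_t\,d\pi$ lies between two positive constants for all $n$ and $t$.

The display shows that $\pi_{n,0}(\{0\})\to(1-e^{-1})/2$, so the posterior does not concentrate at the minimizer. By \eqref{eq:harm},
\[
\frac1{c_{n,i}}=1+(e-1)\pi_{n,0}(\{0\})+O\big(e^{-(n-i)}\big),
\]
where the last term is non-negative. Hence $\Lambda_n\to-\log\cosh1>-1=-h(\tth)$. Under the weak reading, even the upper bound in \eqref{eq:claim} fails.

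The requirement $\pi(I)=0$ is also needed. Replace $e^{-2}$ by $0$ and take $\G_n=\Theta$. Then $\Theta\setminus I=\{0\}$ and $\Delta_n=0$, so (E) and (S1)--(S7) hold in either reading. With $s=(1-e^{-1})^{-1}$, direct summation gives $Z_{n,i}/Z_{n,0}=(e+s)/(1+s)$ for $1\le i<n$, and $Z_{n,n}/Z_{n,0}=e$ for $n\ge2$. Again $\lim\Lambda_n>-1$. This completes the proof of Theorem \ref{th:false}.

\section{Convergence of PBF in forward regression}\label{sec:forward}

The following lemma controls all the deletions together. Its uses of Fatou's lemma and Markov's inequality are standard in the theory of posterior consistency \cite{BSW,Sh}. Consistency of the full posterior, the case $i=0$, is known under weaker conditions \cite[Theorem 3.4]{Mil}. The additional ingredient here is the entry time $\kappa$.

\begin{lemma}\label{lem}
Assume (S3), (S5)(1) and (U). For each $\epsilon>0$ there is $\delta>0$ such that almost surely, for all large $n$,
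\[
\min_{0\le i\le n}\pi_{n,i}(N_\epsilon\cap\G_n)\ge1-e^{-\delta n}.
\]
\end{lemma}

\begin{proof}
Discard the null set $I$, and fix $h(\Theta)<b<a<\min\{\gamma,h(\Theta)+\epsilon\}$.

\emph{Denominators.} By Fubini's theorem, almost surely the limit in (S3) holds for $\pi$-almost every $\theta$. For such $\theta$ we have $\log r_i=\log R_i-\log R_{i-1}=o(i)$, and hence $\min_{i\le n}\log R_{n,i}=-nh(\theta)+o(n)$. Since $\pi(h<b)>0$, Fatou's lemma gives
\begin{equation}\label{eq:den}
e^{bn}\min_{0\le i\le n}Z_{n,i}\ \ge\ \int e^{bn}\min_{0\le i\le n}R_{n,i}\,d\pi\as\infty .
\end{equation}

\emph{Numerators.} By (U), almost surely there is an integer $m_0\ge1$ for which $\bar\Delta_n=\max_{m_0\le m\le n}\Delta_m$ is finite and $o(n)$. So it suffices to fix a non-random $m_0$ and to prove the assertion almost surely on the event that $m_0$ has this property.

Let $\kappa(\theta)$ be the least $k\ge m_0$ such that $\theta\in\G_m$ for all $m\ge k$. This does not depend on the data, and $\pi(\kappa>m)=O(e^{-\gamma m})$ by (S5)(1). By \eqref{eq:mean}, the variables
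\[
W_{n,i}=\int e^{a\kappa(\theta)}R_{\kappa(\theta)\wedge n,\,i}(\theta)\,d\pi(\theta)
\]
have means at most $\int e^{a\kappa}d\pi<\infty$. Markov's inequality and the Borel--Cantelli lemma show that almost surely $\max_{0\le i\le n}W_{n,i}\le n^3$ for all large $n$.

We claim that for $n\ge m_0$ and $\theta\notin N_\epsilon\cap\G_n$,
\begin{equation}\label{eq:split}
R_{n,i}\le e^{-a(n-\kappa-1)+4\bar\Delta_n}\,R_{\kappa\wedge n,\,i}.
\end{equation}
This is trivial if $\kappa>n$. Otherwise $\theta\in\G_n$, so $h(\theta)>a$. The indices in $(\kappa,n]$ other than $i$ form at most two intervals, of total length at least $n-\kappa-1$. Each such interval $(s,t]$ has $\theta\in\G_s\cap\G_t$, and so contributes $\log R_t-\log R_s\le-a(t-s)+2\bar\Delta_n$ to $\log R_{n,i}$. This proves \eqref{eq:split}.

Integrating \eqref{eq:split} gives $\int_{(N_\epsilon\cap\G_n)^c}R_{n,i}\,d\pi\le n^3e^{-a(n-1)+4\bar\Delta_n}$ for all large $n$ and all $i\le n$. Together with \eqref{eq:den}, this proves the lemma with $\delta=(a-b)/2$.
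\end{proof}

\begin{theorem}\label{th:main}
Assume (S3), (S5)(1) and (U).
\begin{itemize}
\item[(a)] Almost surely, $\limsup_n\Lambda_n\le-h(\Theta)$.
\item[(b)] If (E) holds as well, then $\Lambda_n\as-h(\tth)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $\prod_{i=1}^nR_{n,i}=R_n^{n-1}$, H\"older's inequality for $n$ functions gives
\[
e^{-\Lambda_n}=\frac{\prod_{i=1}^nZ_{n,i}^{1/n}}{Z_{n,0}}
\ \ge\ \frac{\int R_n^{1-1/n}\,d\pi}{Z_{n,0}}
\ \ge\ e^{h(\Theta)-\Delta_n/n}\,\pi_{n,0}(\G_n).
\]
By (U) and Lemma \ref{lem}, the right side tends to $e^{h(\Theta)}$.

(b) By definition, $c_{n,i}\ge\pi_{n,i}(N_\epsilon)\inf_{N_\epsilon}r_i$. So Lemma \ref{lem} gives, for large $n$,
\[
\Lambda_n\ \ge\ \log(1-e^{-\delta n})+\frac1n\log R_n(\tth)-\frac1n\sum_{i=1}^n\sup_{\theta\in N_\epsilon}\log\frac{f_i(\tth)}{f_i(\theta)} .
\]
Let $n\to\infty$, and then let $\epsilon\downarrow0$ along a sequence. By (S3) and (E), $\liminf_n\Lambda_n\ge-h(\tth)=-h(\Theta)$, which matches (a).
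\end{proof}

In view of \eqref{eq:diff}, we obtain corrected forms of Theorems 1 and 2 of \cite{CB}.

\begin{corollary}\label{cor:main}
For $j=1,2$, let $\M_j$ satisfy (S3), (S5)(1), (U) and (E), with divergence rate $h_j$ and minimizer $\tth_j$. Then
\[
\frac1n\log FPBF^{(n)}(\M_1,\M_2)\as-\big[h_1(\tth_1)-h_2(\tth_2)\big].
\]
The case $\M_2=\M_0$, $\tth_2=\theta_0$ is \eqref{eq:claim}.
\end{corollary}

\begin{remark}
Part (a) requires neither existence nor uniqueness of a minimizer. Under its hypotheses, a fully specified true model is favoured exponentially over every model with $h(\Theta)>0$, at least as fast as the Claim asserts.
\end{remark}

\begin{remark}\label{rem:iff}
Condition (E) can be replaced by an exact criterion. Assume the hypotheses of (a) and $h(\tth)=h(\Theta)$. Fix $\epsilon>0$ and put
\[
D_n=\frac1n\sum_{i=1}^n\log\int_{N_\epsilon\cap\G_n}\frac{f_i(\tth)}{f_i(\theta)}\,d\pi_{n,0}(\theta).
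\]
Formula \eqref{eq:harm} and Lemma \ref{lem} give $\Lambda_n=-h(\tth)-D_n+o(1)$ almost surely. Thus $\Lambda_n\as-h(\tth)$ if and only if $D_n\as0$.
\end{remark}

\section{Convergence of PBF in inverse regression}\label{sec:inverse}

In the first inverse setup of \cite{CB}, the covariate of the omitted case is unknown and has a prior $\pi(d\tilde x|\theta)$. The $i$-th predictive density becomes $\int g_i\,d\pi_{n,i}$, where
\[
g_i(\theta)=\int f(y_i|\theta,\tilde x,y_1,\ldots,y_{i-1},\M)\,\pi(d\tilde x|\theta).
\]
If the densities do not involve the covariate, then $g_i=f_i$. So Section \ref{ex:coin} also refutes Theorem 3 of \cite{CB}. The following result, applied to each of the two models, restores its conclusion.

\begin{theorem}
Assume (S3), (S5)(1) and (U), and let $h(\tth)=h(\Theta)$. Put
\[
w_i(\epsilon)=\sup_{\theta\in N_\epsilon}\left|\log\frac{g_i(\theta)}{g_i(\tth)}\right|,
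\qquad v_i=\sup_{\theta\in\Theta}\log\frac{g_i(\theta)}{g_i(\tth)} .
\]
Suppose that almost surely $0<g_i(\tth)<\infty$ and $v_i<\infty$ for all $i$, that $v_i=o(i)$, and that $\lim_{\epsilon\downarrow0}\limsup_nn^{-1}\sum_{i=1}^nw_i(\epsilon)=0$. Then
\[
\frac1n\sum_{i=1}^n\log\int g_i\,d\pi_{n,i}-\frac1n\sum_{i=1}^n\log g_i(\tth)\as0 .
\]
\end{theorem}

\begin{proof}
Split the integral over $N_\epsilon$ and its complement. By Lemma \ref{lem}, for large $n$ and all $1\le i\le n$,
\[
(1-e^{-\delta n})\,e^{-w_i(\epsilon)}\le\frac{\int g_i\,d\pi_{n,i}}{g_i(\tth)}\le(1+e^{v_i-\delta n})\,e^{w_i(\epsilon)} .
\]
Here $\max_{i\le n}v_i=o(n)$. Average the logarithms, let $n\to\infty$, and then let $\epsilon\downarrow0$.
\end{proof}

\section{Illustrations of PBF convergence}\label{sec:illus}

\subsection{Independent and identically distributed data}

For $iid$ data with a well-separated minimizer, the continuity assumed in \cite{CB} yields (E) without any separate moment assumption. The last step of the proof follows Wald \cite{Wald}.

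\begin{theorem}
Let the pairs $(x_i,y_i)$ be $iid$, and let $f_i(\theta)=f(y_i|\theta,x_i)$ be continuous on a separable metric space $\Theta$. Assume (S3), (S5)(1), (U) and $h(\tth)=h(\Theta)$. Suppose that every neighbourhood of $\tth$ contains some $N_\epsilon$, and that some $N_{\epsilon_0}$, with $\epsilon_0>0$, lies in $\G_n$ for all large $n$. Then (E) holds, and so $\Lambda_n\as-h(\tth)$.
\end{theorem}

\begin{proof}
The variables $M_i(\epsilon)=\sup_{N_\epsilon}\log\{f_i(\tth)/f_i\}$ are measurable by separability, non-negative and $iid$. For large $n$,
\[
M_n(\epsilon_0)\le\epsilon_0+2\Delta_n+2\Delta_{n-1}=o(n).
\]
The second Borel--Cantelli lemma therefore forces $EM_1(\epsilon_0)<\infty$. Continuity and dominated convergence give $EM_1(\epsilon)\to0$ as $\epsilon\downarrow0$. Now (E) follows from the strong law of large numbers.
\end{proof}

\subsection{Log-concave models with dependent data}

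Condition (U) can be restrictive when the parameter space is unbounded. Concavity removes the need for any sieve, as it does in the asymptotic theory of Hjort and Pollard \cite{HP}. We use the following fact \cite[Theorem 10.8]{Rock}. If finite convex functions on an open convex subset of $\mathbb R^d$ converge to finite limits on a dense subset, then they converge to a finite convex function, uniformly on compact subsets.

\begin{theorem}\label{th:concave}
Let $\Theta\subset\mathbb R^d$ be open and convex, and let every $\log f_i$ be finite and concave on $\Theta$. Assume (S3), with $h$ finite and having a unique minimizer $\tth$ that belongs to the support of $\pi$. Then $\Lambda_n\as-h(\tth)$.
\end{theorem}

\begin{proof}
By (S3), $h$ is convex and hence continuous. Let $K\subset\Theta$ be a closed cube centred at $\tth$. Applying the quoted fact with a countable dense set gives $\sup_K|\log R_n+nh|=o(n)$ almost surely. Since $R_{n,i}=R_nR_{i-1}/R_i$ for $1\le i\le n$, it follows that
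\[
\log R_{n,i}=-nh+o(n)\qquad\text{uniformly on $K$ and in }0\le i\le n .
\]
In particular $\int_KR_{n,i}\,d\pi\ge e^{-nh(\tth)-o(n)}$.

Put $b=\min_{\partial K}h>h(\tth)$. For large $n$, each concave function $\log R_{n,i}$ is smaller throughout $\partial K$ than at $\tth$. Outside $K$ it is therefore at most its maximum on $\partial K$, which is $-nb+o(n)$. So conditioning the prior on $K$ changes each $c_{n,i}$ by a factor $1+o(1)$, uniformly in $i$. We may thus take $\Theta=\G_n=K$. Then (S5)(1) and (U) hold, and $h(\Theta)=h(\tth)$.

It remains to check (E). For fixed $\theta$ we have $E\prod_{i=1}^n(1+r_i)\le2^n$, so almost surely this product is eventually below $3^n$. Since $|\log r|\le2\log(1+r)-\log r$, condition (S3) now gives $\sum_{i=1}^n|\log r_i(\theta)|=O(n)$.

Given $t\in(0,1)$, we have $N_\epsilon\subset\tth+t(K-\tth)$ for small $\epsilon$. The convex function $\log\{f_i(\tth)/f_i\}$ vanishes at $\tth$. Hence
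\[
\sup_{N_\epsilon}\log\frac{f_i(\tth)}{f_i}\le t\sum_v\big(|\log r_i(\tth)|+|\log r_i(v)|\big),
\]
where $v$ runs over the vertices of $K$. Averaging over $i$ and letting $t\downarrow0$ proves (E), and Theorem \ref{th:main} applies.
\end{proof}

\subsection{Linear, quadratic and autoregressive models}

Let the truth be $y_i=\mu_i+\varepsilon_i$ with $iid$ $N(0,\sigma_0^2)$ innovations. Let $\M$ postulate the conditional law $N(\beta'z_i,\sigma^2)$, with a proper prior of full support for $(\beta,\sigma)\in\mathbb R^d\times(0,\infty)$. Both $\mu_i$ and $z_i$ may depend on the covariates and on past responses. The forward models in Section 7 of \cite{CB} have $z_i=(1,x_i)'$, $(1,x_i,x_i^2)'$ and $(y_{i-1},x_i)'$.

\begin{corollary}
Suppose that $n^{-1}\sum_{i=1}^n(z_i',y_i)'(z_i',y_i)\as\Sigma$, a non-random positive definite matrix. Put $\tilde\sigma^2=\min_\beta(-\beta',1)\Sigma(-\beta',1)'$. Then $\Lambda_n\as-\frac12\log(\tilde\sigma^2/\sigma_0^2)$.
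\end{corollary}

\begin{proof}
Use the parameters $u=\beta/\sigma$ and $s=1/\sigma$, as in Olsen \cite{Ols}. Up to a constant, $\log f_i=\log s-\frac12(sy_i-u'z_i)^2$, which is concave. Condition (S3) holds with
\[
h(u,s)=-\log(s\sigma_0)+\tfrac12(-u',s)\Sigma(-u',s)'-\tfrac12 .
\]
Minimizing first over $u/s$ and then over $s$ gives a unique minimizer, with value $\frac12\log(\tilde\sigma^2/\sigma_0^2)$. Now apply Theorem \ref{th:concave}.
\end{proof}

\section{Summary and further questions}\label{sec:summary}

Shalizi's conditions do not force the pseudo-Bayes factor to have the minimal KL-divergence rate as its exponent, even when the densities are bounded and continuous. With (U), all leave-one-out posteriors concentrate together and the asserted upper bound holds. With (E) as well, the asserted limit holds. The counterexamples show that neither addition can simply be omitted, although weaker substitutes may exist.

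We have not treated improper priors or the second inverse setup of \cite{CB}, which involves replicated responses. Nor have we verified our conditions for Gaussian process priors. For those, $N_\epsilon$ is typically too large for (E), and the criterion of Remark \ref{rem:iff} may be a better starting point.

\appendix
\section{The conditions of Shalizi}\label{app}

These are the conditions of \cite{Sh}, numbered as in \cite{CB}.
\begin{itemize}
\item[(S1)] $R_n$ is jointly measurable in the data and the parameter.
\item[(S2)] The limit $h(\theta)=-\lim_nn^{-1}E\log R_n(\theta)\in[0,\infty]$ exists and is measurable in $\theta$.
\item[(S3)] For each $\theta$, $n^{-1}\log R_n(\theta)\as-h(\theta)$.
\item[(S4)] $\pi(I)<1$.
\item[(S5)] There are sets $\G_n\to\Theta$ such that (1) $\pi(\G_n^c)\le\zeta e^{-\gamma n}$ with $\zeta>0$ and $\gamma>2h(\Theta)$; (2) the limit in (S3) is uniform on $\G_n\setminus I$; (3) $h(\G_n)\to h(\Theta)$.
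\item[(S6)] Let $\tau(A,\delta)$ be the last time $t$ at which $t^{-1}\log\int_AR_t\,d\pi$ exceeds its limit superior by more than $\delta$. For each $\delta>0$, almost surely $\tau(\G_n,\delta)<n$ for all large $n$.
\item[(S7)] $h(\G_n\cap A)\to h(A)$ whenever $\pi(A)>0$.
\end{itemize}

\end{document}
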